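# THE STATE DIMENSION OF POLYNOMIAL RECURSIONS FOR EXACT BLIND SINR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a noisy linear mixture of $N$ sources at $M\ge N$ sensors, blind adaptive algorithms such as EASI come close to the SINR-maximizing filter but generally miss it. We ask how many real numbers an algorithm must store in order to reach this filter exactly. We consider recursions whose update is a polynomial, of any degree, in the current observation, and sources with the quarter-turn symmetry of QAM.

We prove that, for almost all mixing matrices and source cumulants, a regular stationary point can give the optimal filter only if there are at least $2M+N-3$ real states. We then construct a recursion with $2M+N+10$ states and $O(M)$ operations per sample. For known $N$, negative kurtoses and nonzero sixth cumulants, its mean flow converges to an optimal filter for almost every mixing matrix and initial state, at every noise level, provided that one gain is small enough. Thus, up to an additive constant, each interferer costs one real state. For a fixed number $P<N$ of filters, the least dimension that works on a set of models of positive measure is $2PM+N+O(1)$.

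***Index Terms***— Independent Component Analysis, Noisy Linear Models, Generalized Eigenfilter, Adaptive Algorithms, Memory Lower Bounds

## 1. INTRODUCTION

Independent component analysis (ICA) is often applied to noisy mixtures, where the natural goal is to maximize the output signal-to-interference-and-noise ratio (SINR). The optimum is the SINR-maximizing generalized eigenfilter (M-GEF), which is a multiple of the Wiener filter. It is shown in [1] that the equivariant adaptive algorithm EASI [2] estimates this filter almost exactly. It does so directly, without first identifying the mixing matrix. It is also shown there that the M-GEF transformation is a stationary point of cubic EASI if and only if the mixing matrix has orthogonal columns. Similar near-optimality is known for the constant modulus algorithm (CMA) [3] and has been observed for FastICA [4].

The exact filter can be obtained indirectly, by identifying the mixing directions from cumulants and applying the inverse covariance. The PEGI algorithm [5] does this provably, but it works with $M\times M$ matrices. A trained LMS filter, on the other hand, stores only $2M$ real numbers. This raises the question of how direct an exact blind method can be: *what must it store besides the filter?*

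In this paper, we answer the question, up to an additive constant, for algorithms that share the form of cubic EASI. Such an algorithm processes one sample at a time through a polynomial update. We show that an exact update must contain a form of degree at least three that vanishes on every interfering direction. From this we deduce that $P<N$ exact filters require $2P(M-1)+N-P$ states, for almost every model and at any regular stationary point. The bound holds for every degree and for any continuously differentiable dependence on the state. We then attain the bound up to a constant depending only on $P$, for sources that include square QAM. The construction puts each interferer in quadrature between two signals. This is one real condition, whereas nulling an interferer takes two.

Counting the dimensions needed to identify a statistic by an estimating equation is the subject of elicitation complexity [6]. The main bounds there concern Bayes risks on rich classes of distributions, and we have not found a published bound of the present kind for the ICA model. Our construction borrows three known ideas: cross-cumulants with a reference signal [7], a fourth-order cumulant in place of the covariance [8], and the maximization of a diagonal cubic form on the sphere [9].

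## 2. NOISY ICA MODEL AND POLYNOMIAL RECURSIONS

The observation is

$$x=As+\eta,\qquad A=[h_1\ \dots\ h_N]\in\mathbb C^{M\times N},\qquad M\ge N\ge2. \tag{1}$$

The noise $\eta$ is circular Gaussian, is independent of $s$, and has a fixed covariance $\sigma^2I$ with $\sigma>0$. The sources are independent, bounded and of unit variance. We assume that $is_n$ has the same law as $s_n$, as is the case for square QAM. With $C_x=AA^H+\sigma^2I$, the M-GEFs wrt. $s_n$ are the nonzero multiples of

$$e_n=C_x^{-1}h_n \tag{2}$$

(see [1]).

**Definition 1** A *polynomial recursion* with $d$ states, $P$ outputs and degree $L$ is a rule

$$\theta_{t+1}=\theta_t+\mu\,U(\theta_t,x_t) \tag{3}$$

on an open subset of $\mathbb R^d$, together with $C^1$ filters $w_1(\theta),\dots,w_P(\theta)\in\mathbb C^M$. Each component of $U$ is a real polynomial of degree at most $L$ in $(\operatorname{Re}x,\operatorname{Im}x)$, with coefficients that are $C^1$ in $\theta$.

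Cubic EASI and CMA are examples. A recursion may be designed for given $M$, $N$ and $\sigma$.

Let $\kappa_n^{k,l}$ be the joint cumulant of $k$ copies of $s_n$ and $l$ copies of $\bar s_n$. It vanishes unless $k\equiv l\pmod 4$, and $\kappa_n^{l,k}$ is its conjugate. Collect the free real coordinates of all cumulants of orders $3,\dots,L$ in a vector $\kappa\in\mathbb R^K$. We call $\pi=(A,\kappa)$ a *model*, and "almost every" refers to Lebesgue measure in $\pi$. The mean update

$$\bar U(\theta,\pi)=E\{U(\theta,x)\}$$

is a polynomial in $\pi$. The *mean flow* is $\dot\theta=\bar U(\theta,\pi)$.

**Definition 2** Fix a model. A zero $\theta^*$ of $\bar U$ is a *stationary point*.

(i) It is *regular* if the stationary points near it form a $C^1$ manifold of dimension $d-\operatorname{rank}\partial_\theta\bar U(\theta^*)$.

(ii) It is *exact* if, at all stationary points in a neighborhood of it, $w_1,\dots,w_P$ are M-GEFs wrt. $P$ fixed distinct sources.

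An invertible Jacobian gives regularity. The definition also admits the circles of stationary points caused by phase ambiguity.

Since $ix$ has the law of $x$, averaging $U$ over $x,ix,-x,-ix$ does not change $\bar U$. In Sections 2 and 3 we therefore assume that $U(\theta,ix)=U(\theta,x)$.

**Lemma 1** (i) Every attainable vector $\kappa$ is a limit of interior points of the set of attainable vectors.

(ii) Let $p$ be a real polynomial of degree at most $m$, where $3\le m\le L$ and $p(ix)=p(x)$. Let $q$ be its homogeneous part of degree $m$. The derivatives of $E\{p(x)\}$ wrt. the order-$m$ cumulants of $s_n$ all vanish if and only if $q$ vanishes on the line $\mathbb Ch_n$.

*Proof.* (i) Moments and cumulants determine each other polynomially, so it suffices to consider the moment vectors of one source. These form a convex set. Take the uniform density on $|z|\le\sqrt2$ and add a small real polynomial that is invariant under $z\mapsto iz$. The Gram matrix of the invariant monomials on the disc is invertible. Hence the higher moments can be changed by any small amounts while mass and variance stay fixed. The convex set thus has interior points, and so lies in the closure of its interior.

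(ii) Write $q(zh)=\sum_{k+l=m}q_{k,l}(h)z^k\bar z^l$. Only terms with $k\equiv l\pmod4$ occur. By the moment–cumulant formula and independence,

$$E\{p(x)\}=\sum_n\sum_{k+l=m}q_{k,l}(h_n)\,\kappa_n^{k,l}+\text{terms containing only cumulants of lower order}.$$

The derivatives in question vanish exactly when all $q_{k,l}(h_n)$ do. ∎

## 3. LOWER BOUND ON THE NUMBER OF STATES

Throughout this section, $1\le P<N$.

### 3.1. Generic Models

A *branch* is a $C^1$ map $\theta(\pi)$, defined on an open set, along which $\bar U=0$ and $\partial_\theta\bar U$ is invertible. By the implicit function theorem and the Lindelöf property, countably many branches cover all stationary points with invertible Jacobian. Fix one branch.

For $3\le m\le L$ and $c\in\mathbb R^d$, let $q_c$ be the homogeneous part of degree $m$ of $c^TU(\theta,\cdot)$. Define real matrices $R_0(\theta)$ and $R_n(\theta,h_n)$, which also depend on $m$, as follows:

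- $R_0c$ lists the coefficients of $c^TU(\theta,\cdot)$ of degree greater than $m$;
- $R_nc$ lists the real coefficients of $z\mapsto q_c(zh_n)$.

The following functions of $\pi$, evaluated with $\theta=\theta(\pi)$, are called *test functions*.

**(T1)** The real and imaginary parts of the $2\times2$ minors of the matrices $[w_j(\theta)\ \ e_n]$.

**(T2)** The values $(Dq_c)(h_n)$. Here $m$ and $n$ are arbitrary, $D$ is a partial derivative in $(\operatorname{Re}x,\operatorname{Im}x)$ of order $0,\dots,m$, and $c$ is a column of

$$I-S^T(SS^T)^{-1}S. \tag{4}$$

The matrix $S$ is any selection of rows from $R_0,\dots,R_N$, and the function is defined where these rows are independent. For the empty selection, (4) is $I$.

There are finitely many test functions, and each is $C^1$ on an open set.

**Lemma 2** Almost every $\pi$ in the domain of the branch is *generic* in the following sense.

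(i) Every test function that vanishes at $\pi$ has zero differential at $\pi$.

(ii) $A$ has full rank. For every set $\mathcal P$ of $P$ sources, the map $(h_n)_{n\in\mathcal P}\mapsto(e_n)_{n\in\mathcal P}$, with the other columns fixed, has an invertible real differential.

*Proof.* The zeros of a $C^1$ function at which its differential is nonzero form a hypersurface, which is a null set. This proves (i).

The Jacobian determinant in (ii) is a real rational function of $A$. When $h_n=0$ for all $n\in\mathcal P$, the differential is $\dot h_n\mapsto C_x^{-1}\dot h_n$. So the determinant is not identically zero, and it is nonzero almost everywhere. Full rank also holds almost everywhere. ∎

### 3.2. The Cost of the Interferers

Let $\pi$ be generic, and suppose that $w_n(\theta(\pi))$ is an M-GEF wrt. $s_n$ for $n\le P$. The sources $n>P$ are the *interferers*. The changes of the model that leave the state fixed to first order form the space

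$$W=\ker d\theta(\pi)=\ker\partial_\pi\bar U,\qquad \dim W\ge 2MN+K-d. \tag{5}$$

The two kernels agree because $\partial_\theta\bar U$ is invertible. The minors of $[w_n\ \ e_n]$ vanish at $\pi$, so by genericity their differentials vanish too. Along $W$ the filters have zero derivative. Therefore

$$\dot e_n\in\mathbb Ce_n\quad(n\le P)\qquad\text{for every }\dot\pi\in W. \tag{6}$$

The next lemma builds on the observation in [1] that $C_x$ alone does not determine the M-GEF.

**Lemma 3** For some $m\ge3$ and some $c$, the polynomial $c^TU(\theta(\pi),\cdot)$ has degree exactly $m$, and its leading part $q_c$ vanishes on $\mathbb Ch_n$ for every interferer $n$.

*Proof.* Suppose not. By Lemma 1(ii), every $c$ with $c^T\partial_\kappa\bar U=0$ then gives a polynomial $c^TU$ of degree at most two. The mean of such a polynomial depends on the model only through $C_x$.

Let $\dot A$ have $\dot h_1=h_N$, $\dot h_N=-h_1$, and all other columns zero. Then $\dot C_x=0$, so every such $c$ annihilates $\partial_A\bar U[\dot A]$. This vector therefore lies in the range of $\partial_\kappa\bar U$. Hence $(\dot A,\dot\kappa)\in W$ for some $\dot\kappa$. But $\dot e_1=C_x^{-1}h_N$ is not a multiple of $e_1$, which contradicts (6). ∎

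**Proposition 1** Fix a polynomial recursion of any degree with $P<N$ outputs. For almost every model, each regular exact stationary point satisfies

$$d\ \ge\ \operatorname{rank}\partial_\theta\bar U\ \ge\ 2P(M-1)+N-P. \tag{7}$$

*Proof.* First, consider a stationary point with invertible Jacobian. Outside a null set of models, it lies on a branch at a generic $\pi$. Relabel the extracted sources as $1,\dots,P$, and take $m$ from Lemma 3.

Let $R$ be the stack of $R_0,R_{P+1},\dots,R_N$ at $\pi$. Select a basis $S$ among its rows by taking a maximal independent set from $R_0$ and adding $r$ further rows. Let $\mathcal I$ be the set of interferers that supply these further rows. Then

$$|\mathcal I|\le r=\dim\ker R_0-\dim\ker R .$$

By Lemma 1(ii), a vector $c\in\ker R_0$ with $c^T\partial_\kappa\bar U=0$ belongs to $\ker R$. Consequently,

$$\operatorname{rank}\partial_\kappa\bar U\ge r\ge|\mathcal I|. \tag{8}$$

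The columns of (4) span $\ker S=\ker R$. By Lemma 3, one of these columns, $c$, has $q_c\ne0$. Moreover, $q_c(h_n)=0$ for every interferer. As a function of the model, this $q_c$ depends only on $\theta$ and on the columns $h_n$ with $n\in\mathcal I$.

Take an interferer $n\notin\mathcal I$. The nonzero polynomial $q_c$ vanishes at $h_n$ to a finite positive order. So there is a derivative $D$ with

$$(Dq_c)(h_n)=0,\qquad \nabla(Dq_c)(h_n)\ne0 .$$

The first expression is a test function of type (T2), and hence has zero differential. It follows that

$$\nabla(Dq_c)(h_n)\cdot\dot h_n=0\quad\text{if }\dot\pi\in W\text{ and }\dot h_k=0\text{ for all }k\in\mathcal I. \tag{9}$$

We now bound $\dim W$ by setting the components of $\dot\pi$ to zero in turn.

1. Requiring $\dot h_n=0$ for $n\in\mathcal I$ lowers the dimension by at most $2M|\mathcal I|$.
2. By (9), requiring the same for the remaining interferers lowers it by at most $(2M-1)(N-P-|\mathcal I|)$.
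3. By (6) and Lemma 2(ii), requiring the same for $n\le P$ lowers it by at most $2P$.
4. What remains has $\dot A=0$. By (5) and (8), its dimension is at most $K-|\mathcal I|$.

The terms in $|\mathcal I|$ cancel in the sum, which gives

$$\dim W\le(2M-1)(N-P)+2P+K .$$

Comparison with (5) yields $d\ge2P(M-1)+N-P$.

Second, consider a regular exact stationary point whose Jacobian has rank $d'<d$. Choose an invertible $d'\times d'$ submatrix, belonging to equations $\bar U'$ and coordinates $\theta'$. Locally, the zeros of $\bar U'$ form a graph over the remaining coordinates $\theta''$. This graph contains the stationary manifold and has the same dimension, so the two coincide locally.

Move along the graph to a nearby point with rational $\theta''$. Freezing $\theta''$ and keeping only the equations $\bar U'$ gives a recursion with $d'$ states. It has an exact stationary point with invertible Jacobian. Only countably many recursions arise in this way, and the first part applies to each of them. ∎

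**Remark 1** Suppose that an algorithm stores $P$ filters and $a$ auxiliary real numbers. If $N>3P+a$, then, whatever its polynomial update, it has no regular exact stationary point for almost every model. In particular, this applies to every polynomial modification of a $P$-output EASI when $N>3P$, and of CMA when $N\ge4$, unless states are added.

**Remark 2** The polynomial hypothesis cannot be dropped. The characteristic function $\phi(\omega)=E\{\cos(\omega\operatorname{Re}x_1)\}$ is a product of source factors and a positive noise factor. At a simple zero exactly one factor vanishes, say that of $s_n$. By independence, $E\{x\sin(\omega\operatorname{Re}x_1)\}$ is then a multiple of $h_n$. It is nonzero, since its first entry has real part $-\phi'(\omega)$. Hence the update

$$\big(\cos(\omega\operatorname{Re}x_1),\ \ x\sin(\omega\operatorname{Re}x_1)-xx^Hw\big)$$

of the $2M+1$ states $(\omega,w)$ has a regular exact stationary point whenever $\phi$ has a simple zero. We record this only to delimit Proposition 1 and claim no priority for it. See [10] for characteristic functions in ICA.

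## 4. RECURSIONS WITH FEW STATES

### 4.1. One Filter

Put $\alpha_n=\kappa_n^{2,2}$ and $\beta_n=\kappa_n^{3,3}$, that is,

$$\alpha_n=E|s_n|^4-2,\qquad \beta_n=E|s_n|^6-9E|s_n|^4+12 .$$

Let $[\,\cdot\,]_N$ denote the first $N$ entries of a vector, and let $h_{1n}$ be the first entry of $h_n$. Define

$$b_n=\operatorname{Re}[\bar h_{1n}h_n]_N\in\mathbb R^N .$$

We assume that

$$\alpha_n<0\ \text{ and }\ \beta_n\neq0\ \text{ for all }n,\qquad \det[b_1\ \dots\ b_N]\ne0. \tag{10}$$

Since $E|s_n|^6\ge(E|s_n|^4)^2$, the source conditions hold whenever $E|s_n|^4\le1.6$. This covers every square QAM.

The determinant is a real polynomial in $A$. It is nonzero for a real $A$ whose first row consists of ones and whose top $N\times N$ block is invertible. Hence it is nonzero for almost every $A$.

For a *real* vector $v\in\mathbb R^N$, define

$$u=v^T[x]_N,\qquad \xi=\operatorname{Re}(u\bar x_1),\qquad \tau_n=v^Tb_n .$$

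Thus $\tau_n$ is the value of the quadratic form $\xi$ at $x=h_n$.

Recall that the Wick product ${:}z_1\cdots z_k{:}$ is the coefficient of $t_1\cdots t_k$ in $e^{\sum t_jz_j}/E\{e^{\sum t_jz_j}\}$. It is a polynomial in the $z_j$, and its coefficients are polynomials in the means of their subproducts. Differentiating the cumulant generating function gives

$$E\{z_0\,{:}z_1\cdots z_k{:}\}=\operatorname{cum}(z_0,z_1,\dots,z_k). \tag{11}$$

We extend the notation linearly, treating a variable and its conjugate as separate factors.

**Lemma 4** The coefficients of $p_1={:}\xi\bar x_1{:}$ and $p_2={:}\xi^2\bar x_1{:}$ are polynomials in the mean of

$$\Psi=\big(|u|^2,\ |x_1|^2,\ |ux_1|^2,\ u\bar x_1,\ u^2\bar x_1^2,\ u\bar x_1|x_1|^2\big)\in\mathbb R^3\times\mathbb C^3=\mathbb R^9 .$$

Moreover,

$$E\{xp_1\}=\sum_n\alpha_n\tau_n\bar h_{1n}h_n,\qquad E\{xp_2\}=\sum_n\beta_n\tau_n^2\bar h_{1n}h_n. \tag{12}$$

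*Proof.* Each monomial of $\xi^k\bar x_1$ has $k$ unconjugated and $k+1$ conjugated factors. For $k\le2$, quarter-turn symmetry shows that a subproduct has zero mean unless it has equally many factors of each kind. The nonconstant subproducts with this property are the entries of $\Psi$ and their conjugates.

Equation (12) follows from (11), because cumulants are multilinear and add over independent terms, and Gaussian cumulants of order above two vanish. ∎

Define

$$Q(v)=-\sum_n\alpha_n\tau_n^2,\qquad F(v)=\sum_n\beta_n\tau_n^3 .$$

By (10), $Q$ is positive definite. It is also a polynomial in $E\{\Psi\}$, because

$$Q=-\tfrac12\operatorname{Re}\operatorname{cum}(u,u,\bar x_1,\bar x_1)-\tfrac12\operatorname{cum}(u,\bar u,x_1,\bar x_1).$$

The state of our recursion is $(\psi,\gamma,v,w)\in\mathbb R^9\times\mathbb R\times\mathbb R^N\times\mathbb C^M$, and its filter is $w$. Let $\hat p_1$, $\hat p_2$ and $\hat Q$ be obtained by substituting $\psi$ for $E\{\Psi\}$, and put $g_k=\operatorname{Re}[x\hat p_k]_N$. With a gain $\varepsilon>0$, the update is

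$$
\begin{aligned}
U_\psi&=\Psi-\psi,\\
U_\gamma&=v^Tg_2-\gamma,\\
U_v&=\varepsilon\big[\gamma(\hat Qg_2+\gamma g_1)+(1-\|v\|^2)v\big],\\
U_w&=x(\hat p_1-x^Hw).
\end{aligned}\tag{13}
$$

The last line is an LMS update in which $\hat p_1$ replaces the conjugated training symbol. The recursion has degree six and $2M+N+10$ states, and one step takes $O(M)$ operations. It does not use $\sigma$ or the source laws.

**Proposition 2** Assume (10), with any $\sigma>0$.

(i) For every source, (13) has an exact stationary point giving the M-GEF wrt. that source. For all sufficiently small $\varepsilon$, this point is regular and is exponentially stable for the mean flow.

(ii) For almost every $v(0)$ and all $\psi(0),\gamma(0),w(0)$, there is an $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the mean flow converges to an exact stationary point. The number $\varepsilon_0$ may depend on the model and the initial state.

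*Proof.* First, suppose that $\psi=E\{\Psi\}$ and $\gamma=F(v)$. By (12),

$$E\{g_1\}=-\tfrac12\nabla Q,\qquad E\{g_2\}=\tfrac13\nabla F .$$

Since $v^T\nabla F=3F$, the mean updates of $\psi$ and $\gamma$ vanish. The mean update of $v$ is $\varepsilon f(v)$, where

$$f(v)=\tfrac16Q^4\nabla J+(1-\|v\|^2)v,\qquad J=F^2/Q^3. \tag{14}$$

Second, we analyze the reduced flow $\dot v=f(v)$ for $v\ne0$. The function $J$ is homogeneous of degree zero, so $v^T\nabla J=0$. Hence $\|v\|\to1$, and

$$\dot J=\tfrac16Q^4\|\nabla J\|^2\ge0 .$$

By (10), the numbers $\nu_n=\sqrt{-\alpha_n}\,\tau_n$ are linear coordinates on $\mathbb R^N$. In these coordinates, $Q=\|\nu\|^2$ and $F=\sum\tilde\beta_n\nu_n^3$, with all $\tilde\beta_n\ne0$.

On $\|\nu\|=1$, a point with $F\ne0$ is critical for $J$ exactly when $\tilde\beta_n\nu_n^2=F\nu_n$ for all $n$. There is one pair of opposite solutions for each nonempty support. At such a point, the Hessian of $F$ on the sphere is the restriction of $\operatorname{diag}(6\tilde\beta_n\nu_n-3F)$ to the tangent space. So the Hessian of $J$ equals $6F^2$ on tangent directions inside the support, and $-6F^2$ on directions outside it.

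At the corresponding unit vector $v$, the Jacobian of $f$ is the symmetric matrix

$$\tfrac16Q^4\nabla^2J-2vv^T,\qquad\text{where }\nabla^2J\,v=0. \tag{15}$$

This matrix is therefore invertible. It is negative definite if the support has one element, and it has a positive eigenvalue otherwise.

If $F(v(0))\neq0$, LaSalle's principle shows that the reduced flow converges to one of these finitely many points. The set $F=0$ is null, and so are the stable manifolds of the points with a positive eigenvalue. Hence almost every trajectory converges to a point $v^*$ with exactly one nonzero $\tau_n$. Every $n$ occurs for some $v^*$.

Third, we restore $\psi$ and $\gamma$. Near such a $v^*$, put

$$\delta=v-v^*,\qquad a_1=\psi-E\{\Psi\},\qquad a_2=\gamma-F(v),\qquad a=(a_1,a_2).$$

With constants independent of $\varepsilon$, the mean flow satisfies

$$\dot\delta=\varepsilon\big(f(v)+O(\|a\|)\big),\qquad \dot a_1=-a_1+O(\|\dot\delta\|),\qquad \dot a_2=-a_2+O(\|a_1\|+\|\dot\delta\|).$$

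Let $V=\|\delta\|^2+\Gamma\|a_1\|^2+a_2^2$ with a large constant $\Gamma$. Since (15) is negative definite, there are $k_1,k_2>0$ such that

$$\dot V\le-k_1\varepsilon\|\delta\|^2-\|a\|^2+k_2\varepsilon\big(\|\delta\|\,\|a\|+\|a\|^2\big)$$

on a sublevel set of $V$ that does not depend on $\varepsilon$. For small $\varepsilon$, the right-hand side is negative definite. This gives exponential convergence from that set.

For fixed $v$, the equations for $(\psi,\gamma)$ are triangular. They converge exponentially to $a=0$, uniformly on compact sets. Under this condition, Tikhonov's theorem [11, Thm. 11.1] states the following for each fixed $T>0$: as $\varepsilon\to0$, the vector $v(T/\varepsilon)$ tends to the reduced solution at time $T$, and $a(T/\varepsilon)$ tends to zero. If the reduced solution converges to $v^*$, a large $T$ and a small $\varepsilon$ therefore bring the flow into the sublevel set.

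Finally, $w$ does not enter the other equations, and it obeys the stable linear equation $\dot w=E\{x\hat p_1\}-C_xw$. By (12), its limit is

$$w^*=\alpha_n\tau_n\bar h_{1n}\,C_x^{-1}h_n .$$

The scalar factor is nonzero, since $b_n\ne0$ implies $h_{1n}\ne0$. So $w^*$ is an M-GEF. The full stationary point is exponentially stable, and hence its Jacobian is invertible. ∎

### 4.2. Several Filters

Running (13) $P$ times would store $P$ vectors $v$. One vector is enough if the recursion is tuned to a neighborhood of a model.

**Proposition 3** Let $2\le P<N$. There is a recursion of degree six, with $P$ outputs and $2PM+N+c_P$ states, that has an exponentially stable exact stationary point on a nonempty open set of attainable models. The constant $c_P$ depends only on $P$.

*Proof.* By Lemma 1(i), we can choose a model that satisfies (10) and has $\kappa$ interior to the attainable set. Choose it so that the leading $P\times P$ block $A_P$ of $A$ is invertible and the numbers $\beta_n|h_{1n}|^2/\alpha_n$, $n\le P$, are distinct.

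Keep the first three lines of (13), and take their stationary point with support $\{1,\dots,P\}$. Its Jacobian is invertible. Indeed, the $(\psi,\gamma)$ block is triangular with diagonal entries $-1$, and its Schur complement is $\varepsilon$ times (15).

Add states that track, in the manner of $\psi$, all joint moments of the real and imaginary parts of $u,x_1,\dots,x_P$ up to order six. Their number depends only on $P$. Add also a matrix $Z=[z_1\ \dots\ z_P]\in\mathbb C^{M\times P}$ with updates

$$U_{z_j}=x\big({:}\xi\bar x_j{:}-x^Hz_j\big),$$

where the Wick coefficients use the tracked moments. The enlarged Jacobian is block triangular and invertible. By (11), the stationary value of $Z$ is

$$Z=[e_1\ \dots\ e_P]\,D_1A_P^H,\qquad D_1=\operatorname{diag}(\alpha_n\tau_n)_{n\le P}.$$

The tracked moments determine the two $P\times P$ matrices with $(l,j)$ entries $E\{x_l\,{:}\xi\bar x_j{:}\}$ and $E\{x_l\,{:}\xi|x_1|^2\bar x_j{:}\}$. At the stationary point they equal

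$$G_1=A_PD_1A_P^H,\qquad G_2=A_P\operatorname{diag}(\beta_n\tau_n|h_{1n}|^2)\,A_P^H .$$

The eigenvalues of $G_1^{-1}G_2$ are simple, and its eigenvectors are the columns of $A_P^{-H}$. Near this point, the eigenvectors can be chosen as smooth functions of the state. Define the filters as $Z$ times these eigenvectors. At the stationary point, they are nonzero multiples of $e_1,\dots,e_P$.

Last, multiply the update by minus the inverse of its Jacobian at the chosen model and stationary point. This constant matrix does not change the stationary points, and it turns that Jacobian into $-I$. The exact stationary point constructed above varies continuously with the model, so it remains exponentially stable for all nearby models. ∎

**Remark 3** Let $d_P$ be the least number of states of a polynomial recursion with $P<N$ outputs that has a regular exact stationary point on a set of attainable models of positive measure. Propositions 1–3 give

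$$2M+N-3\le d_1\le2M+N+10,\qquad d_P=2PM+N+O(1),$$

where the last constant depends only on $P$. In particular, degrees above six can save only a bounded number of states.

## 5. A WORKED EXAMPLE

Take two QPSK sources, $\sigma^2=1$, $h_1=[1\ \ 1+i]^T$ and $h_2=[1\ \ i]^T$. Then $\alpha_n=-1$, $\beta_n=4$, $b_1=[1\ \ 1]^T$ and $b_2=[1\ \ 0]^T$. A stable point of (13) for $s_1$ has $v=[0\ \ 1]^T$, so

$$u=(1+i)s_1+is_2+\eta_2 .$$

The interferer is present in $u$ at full strength, but in quadrature with its contribution to $x_1$. This removes it from (12), and the LMS stage settles at

$$w=-C_x^{-1}h_1=-\tfrac17[1+i\ \ \ 2+i]^T .$$

This filter has the optimal SINR of $4/3$. For comparison, maximal ratio combining gives $9/8$, the auxiliary signal $u$ gives $1$, and inversion of $A$ gives $1/2$.

## 6. CONCLUSIONS

In this paper, we determined, up to an additive constant, how many states a polynomial single-sample recursion needs for exact blind SINR maximization. For almost every model, a regular exact stationary point requires the dimension of the filter directions plus one real state per interferer. For one filter, a sixth-degree recursion comes within thirteen states of this bound. Under (10), its mean flow converges from almost every initial state when the gain $\varepsilon$ is small enough. For a fixed number of filters, a locally tuned recursion pays the cost of the interferers only once.

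The exact additive constant remains open. The lower bound does not cover recursions designed for one known constellation, or updates that combine several samples. The convergence results concern the mean flow, and the finite-sample behavior of (13) has been neither analyzed nor simulated.

## 7. REFERENCES

[1] T. Huovinen, A. Shahed hagh ghadam, and M. Valkama, "Higher-order blind estimation of generalized eigenfilters using independent component analysis," in *Proc. IAPR Workshop on Cognitive Information Processing*, 2008.

[2] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, no. 12, 1996.

[3] H. H. Zeng, L. Tong, and C. R. Johnson, Jr., "Relationships between the constant modulus and Wiener receivers," *IEEE Trans. Information Theory*, vol. 44, no. 4, 1998.

[4] Z. Koldovský and P. Tichavský, "Methods of fair comparison of performance of linear ICA techniques in presence of additive noise," in *Proc. ICASSP*, 2006.

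[5] J. Voss, M. Belkin, and L. Rademacher, "A pseudo-Euclidean iteration for optimal recovery in noisy ICA," in *Proc. NIPS*, 2015, arXiv:1502.04148.

[6] R. Frongillo and I. A. Kash, "Elicitation complexity of statistical properties," *Biometrika*, vol. 108, no. 4, 2021, arXiv:1506.07212.

[7] M. Castella, S. Rhioui, E. Moreau, and J.-C. Pesquet, "Quadratic higher order criteria for iterative blind separation of a MIMO convolutive mixture of sources," *IEEE Trans. Signal Processing*, vol. 55, no. 1, 2007.

[8] S. Arora, R. Ge, A. Moitra, and S. Sachdeva, "Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders," in *Proc. NIPS*, 2012, arXiv:1206.5349.

[9] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *J. Machine Learning Research*, vol. 15, 2014.

[10] A. Yeredor, "Blind source separation via the second characteristic function," *Signal Processing*, vol. 80, no. 5, 2000.

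[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.
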